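\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\Geo}{\operatorname{Geo}}

\begin{document}
\begin{frontmatter}

\title{The Optimal Settling Time of All-Time Feasible Resource Allocation
under Link Failure and Time-Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed resource allocation (DRA) algorithms can keep supply equal to
demand at every iteration while links fail at random. Algorithms with this
property usually replace the agents' operating limits by penalties. We ask how
fast an arbitrary algorithm can be if these limits, too, must hold at all times.

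Our results are as follows. (1) Every all-time feasible algorithm, whatever its
messages and memory, is a sum of bilateral transfers over the successful links.
(2) With failure probability $p$ and delay $\tau$, the best possible expected
time to reach the optimum lies between $(\tau+\frac1{1-p})\Phi$ and
$(\tau+\frac1{1-\sqrt p})\Phi$, where $\Phi$ is an explicit vertex-cut ratio.
This holds to leading order on every network and instance for which $\Phi$ is
large compared with the number of agents, and both constants are sharp. For
heterogeneous delays we determine the time within a factor of three. (3) On a
line of agents in merit order, one local rule is optimal for every failure
pattern and at every iteration.

Thus the bond-percolation threshold does not affect the order of the optimal
time, and the worst-case constant is that of last-passage percolation.
\end{abstract}

\begin{highlights}
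\item A structure theorem for all algorithms that stay feasible under link failure.
\item An algorithm that is asymptotically within $1+\sqrt p$ of optimal under equal delays.
\item Sharp constants and exact optimal times from last-passage percolation.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

In distributed resource allocation (DRA), networked agents divide a fixed demand
among themselves at minimum total cost. In economic dispatch and CPU scheduling
the iterates may be applied as set-points while the algorithm is still running.
It is then important that every iterate be feasible, a property called
\emph{all-time feasibility}.

Laplacian-gradient methods preserve the resource-demand balance by construction
\cite{xiao,cherukuri}. Doostmohammadian and Pequito \cite{source}, continuing
\cite{lossy,delay}, study such dynamics under symmetric link failures and
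heterogeneous delays, and relate their resilience to the bond-percolation
threshold of the network. They treat the local box constraints by penalties, as
does their later work \cite{lowbit}, so the iterates may leave the boxes.
A second line of research designs violation-free methods for reliable networks
\cite{wu,liu,danyra}. The closest to our subject is that of Wu, Magn\'usson and
Johansson \cite{wu}, who keep both local and coupling constraints by barrier
functions and identify a reachability condition that is necessary for a class of
feasible methods.

These works analyse particular update rules or classes of rules. They leave open
what feasibility itself costs when links are unreliable. Over reliable links it
costs nothing, because the agents can collect all the data and jump to the
optimum at an agreed time. The resource is only a set of numbers, and the problem
does not require it to travel along the links. We show that the possibility of
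link failure forces it to do so, and that the box of each agent then acts as a
finite buffer. Our main contributions are the following.

(i) We prove that every all-time feasible algorithm is a sum of antisymmetric
transfers over successful links, each based on delayed information
(Theorem~\ref{thm_struct}). The bilateral form used in \cite{source} is therefore
a necessity.

(ii) We derive a lower bound on the settling time of every such algorithm on
every instance (Theorem~\ref{thm_lower}). It allows unbounded messages, memory
and computation.

(iii) We give an algorithm that keeps the balance and the boxes at all times and
reaches the exact optimum whenever any such algorithm can. Up to an additive term
linear in the network size, it meets the lower bound within a factor arbitrarily
close to $1+\sqrt p$ for equal delays, and to $3$ for heterogeneous delays
(Theorem~\ref{thm_upper}).

(iv) We find the exactly optimal algorithm on a line in merit order, and deduce
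that both constants for equal delays are sharp (Theorem~\ref{thm_line} and
Corollary~\ref{cor_sharp}).

Several of our tools are classical. Deleting messages in reverse order of time
is the coordinated-attack argument \cite{gray,halpern}. Our lower bound is an
analogue of Little's law \cite{little}. Reserving room before a transfer is the
idea behind the demarcation protocol \cite{demarcation} and credit-based flow
control \cite{kung}. Lossy lines with finite packet buffers are studied in
\cite{vellambi}, and through exclusion processes in \cite{srinivasa}. There,
hop-by-hop transport and buffers belong to the model, whereas here they are
derived from feasibility. The facts on last-passage percolation come from
\cite{rost,johansson,bcs}. To our knowledge, the structure theorem and the
resulting bounds are new.

Section~\ref{sec_prob} formulates the problem, and Section~\ref{sec_pre} collects
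preliminaries. Section~\ref{sec_alg} describes the algorithm, and
Section~\ref{sec_conv} proves the lower and upper bounds. Section~\ref{sec_ex}
solves examples exactly, and Section~\ref{sec_con} concludes.

\section{The All-Time Feasible DRA Problem}\label{sec_prob}

Let $\mc G=(\mc V,\mc E)$ be a connected simple undirected graph on $n\ge2$
agents, and let $\mc N_i$ be the set of neighbours of $i$. The agents must solve
\begin{equation}\label{eq_dra}
\min_{\mb x}\ F(\mb x)=\sum_{i}f_i(x_i)\quad\text{s.t.}\quad
\sum_i x_i=b,\qquad m_i\le x_i\le M_i ,
\end{equation}
with strictly convex differentiable costs $f_i$. We call $c_i=M_i-m_i\ge0$ the
\emph{width} of agent $i$. The network and the boxes are public. The cost $f_i$
and the initial state $x_i(0)\in[m_i,M_i]$ are arbitrary and private to $i$, and
$b=\sum_i x_i(0)$. The minimizer is $\mb x^*$, and we write
$\mb v=\mb x^*-\mb x(0)$.

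\subsection{Communication Model}

\begin{enumerate}
\item \textbf{Time-delays.} Link $e$ has a known integer delay
$\tau_e\in[0,\overline\tau]$. A \emph{slot} is a pair $(e,s)$ with an integer time
$s>\tau_e$. Its \emph{sending time} is $s-1-\tau_e$.

\item \textbf{Link failures.} Each slot independently fails with probability
$p\in(0,1)$ and succeeds with probability $q=1-p$. As in \cite{source}, a failure
affects both directions. A \emph{pattern} $\omega$ is a set of successful slots.
Its indicator is $\omega_e(s)$, and $\omega^t$ is its restriction to times at
most $t$.

\item \textbf{Information.} The \emph{view} of an agent at time $t$ consists of
its private data and all packets received up to $t$, with their slots. If $(e,s)$
succeeds, each endpoint receives at time $s$ the view that the other had at the
sending time.
\end{enumerate}

An \emph{algorithm} specifies $x_i(k)$ as a function of $k$ and of the view of
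$i$ at time $k$. It may use a shared random seed independent of the pattern. All
our lower bounds are proved with the seed fixed.

\begin{defn}\label{def_feas}
An algorithm is \emph{all-time feasible} if $\mb x(k)$ satisfies all constraints
in \eqref{eq_dra} for every choice of private data, seed, pattern and $k$. Its
\emph{settling time} $T$ is the first time from which $\mb x(k)=\mb x^*$ holds
permanently.
\end{defn}

\begin{rem}\label{rem_scope}
Every finite pattern has positive probability. For deterministic algorithms,
Definition~\ref{def_feas} is therefore the same as feasibility with probability
one. Certainty is essential here. If a small probability of violation is
accepted, or a bound on the length of outages is known, the agents can again
collect the data and jump at an agreed time.
\end{rem}

Two constants appear throughout:
\[
\theta_-=\frac1{1-p},\qquad \theta_+=\frac1{1-\sqrt p}=(1+\sqrt p)\,\theta_- .
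\]

\section{Preliminaries on Flows and Percolation}\label{sec_pre}

Section~\ref{sec_flow} defines the quantity that governs the settling time.
Section~\ref{sec_lpp} recalls the results on last-passage percolation that we
need.

\subsection{Vertex-Capacitated Flows}\label{sec_flow}

A \emph{flow for} a zero-sum vector $\mb z$ is a family $J_{ij}=-J_{ji}$ on the
links with $\sum_{j\in\mc N_i}J_{ij}=z_i$ for all $i$.

\begin{defn}
For $\theta\ge1$, let $\Gamma_\theta(\mb z)$ be the least $t\ge0$ such that some
flow for $\mb z$ satisfies
\begin{equation}\label{eq_gamma}
\sum_{j\in\mc N_i}(\tau_{ij}+\theta)|J_{ij}|\le t\,c_i\qquad\text{for all }i .
\end{equation}
It is $\infty$ if there is no such $t$. We write
$\Gamma_\theta=\Gamma_\theta(\mb v)$.
\end{defn}

This is a linear program. The value $\Gamma_\theta$ is finite exactly when
$\mb v$ sums to zero on each component of the subgraph induced by the agents of
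positive width. For equal delays, a standard threshold argument gives a cut
formula. We write $v(A)=\sum_{i\in A}v_i$, and similarly $c(U)$.

\begin{lem}\label{lem_cut}
If all delays equal $\tau$, then $\Gamma_\theta=(\tau+\theta)\Phi$, where
\[
\Phi=\max\frac{v(A)-v(B)}{c(U)} .
\]
The maximum is over partitions $\mc V=A\cup U\cup B$ with no link between $A$ and
$B$. Empty parts are allowed, and $0/0=0$.
\end{lem}

\begin{proof}
Suppose that a flow for $\mb v$ has $\sum_j|J_{ij}|\le tc_i$ for all $i$. Every
link leaving $A$ or $B$ ends in $U$, so $v(A)-v(B)\le t\,c(U)$.

Conversely, assume these cut inequalities. By Farkas' lemma, such a flow exists
if $\sum_i\pi_iv_i\le t\sum_ic_iy_i$ whenever $\mb y\ge0$ and
$|\pi_i-\pi_j|\le y_i+y_j$ on all links. For each real $z$, no link joins
$A_z=\{i:\pi_i-y_i>z\}$ to $B_z=\{i:\pi_i+y_i<z\}$. Integrating their cut
inequality over a large interval $[-Z,Z]$ gives
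$2\sum_i\pi_iv_i\le2t\sum_ic_iy_i$.
\end{proof}

\subsection{Last-Passage Percolation}\label{sec_lpp}

We write $\xi\sim\Geo(r)$ if $\Pb(\xi=j)=(1-r)r^{j-1}$ for $j\ge1$. Since
$e^{-\lambda}\ge1-\lambda$,
\begin{equation}\label{eq_mgf}
\E e^{\lambda\xi}=\frac{1-r}{e^{-\lambda}-r}\le\frac1{1-\lambda\E\xi},
\qquad 0\le\lambda<1/\E\xi .
\end{equation}
Place independent $\Geo(p)$ weights on
$\{1,\dots,\alpha\}\times\{1,\dots,\beta\}$. Let $G(\alpha,\beta)$ be the largest
weight of an up-right path from $(1,1)$ to $(\alpha,\beta)$. By
\cite[Theorems 1.1 and 1.2]{johansson},
\begin{equation}\label{eq_shape}
\lim_{\alpha\to\infty}\frac{\E G(\alpha,\alpha)}{2\alpha}=\theta_+ ,
\end{equation}
and $\alpha^{-1/3}(G(\alpha,\alpha)-2\alpha\theta_+)$ converges in law to a
positive multiple of a GUE Tracy--Widom variable. The next bound is the usual
comparison with the stationary model; see \cite{bcs} for exponential weights.

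\begin{lem}\label{lem_burke}
For $0\le2\lambda\theta_+<1$, we have
$\E e^{\lambda G(\alpha,\beta)}\le(1-2\lambda\theta_+)^{-(\alpha+\beta)/2}$.
\end{lem}

\begin{proof}
Add a zeroth row and column of independent $\Geo(\sqrt p)$ weights, with weight
zero at the origin. Let $\widetilde G\ge G$ be the passage time from the origin.
Suppose that the increments of $\widetilde G$ on the lower and left sides of a
unit square are $X,Y$, and that its upper right corner has weight $w$. The
increments on the upper and right sides are then the first two components of
\[
\big(w+(X-Y)^+,\ w+(Y-X)^+,\ \min\{X,Y\}\big).
\]
This map of $(X,Y,w)$ is an involution of $\{1,2,\dots\}^3$ preserving $X+Y+2w$.
It therefore preserves the law $\Geo(\sqrt p)^{\otimes2}\otimes\Geo(p)$. Adding
one square at a time, we see that the increments along any down-right path are
independent $\Geo(\sqrt p)$ variables. Hence $\widetilde G(\alpha,0)$ is a sum of
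$\alpha$ such independent variables, and
$\widetilde G(\alpha,\beta)-\widetilde G(\alpha,0)$ is a sum of $\beta$ of them.
Apply the Cauchy--Schwarz inequality and \eqref{eq_mgf}.
\end{proof}

Information available at time $t$ first crosses link $e$ at time
\[
\nx_e(t)=\min\{s\ge t+1+\tau_e:\ \omega_e(s)=1\},
\]
which is non-decreasing in $t$. The following coupling goes back to \cite{rost}.

\begin{lem}\label{lem_cells}
Consider a finite acyclic digraph whose vertices $a$, called cells, are labelled
by links $e(a)$. Suppose that any two cells with the same label are joined by a
directed path. For a finite stopping time $S$, define
\[
H^-(a)=\max\big(\{S\}\cup\{H(a'):a'\to a\}\big),\qquad
H(a)=\nx_{e(a)}(H^-(a)).
\]
Then the variables $w_a=H(a)-H^-(a)-\tau_{e(a)}$ are independent and $\Geo(p)$.
Moreover, $H(a)-S$ is the largest sum of the weights $\tau_{e(\cdot)}+w_\cdot$
along a directed path ending at $a$.
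\end{lem}

\begin{proof}
Condition on the history up to $S$. Prescribed values $g_a\ge1$ for the $w_a$
determine all the times $H(a)$. The event that these values occur requires, for
each $a$, $g_a-1$ failures and then one success in specified slots after $S$. By
the hypothesis on labels, these sets of slots are disjoint. So the event has
probability $\prod_ap^{g_a-1}q$. The last claim follows by unrolling the
recursion.
\end{proof}

\section{The Proposed DRA Algorithm}\label{sec_alg}

We first give a local rule that moves resource safely along one route. We then
combine copies of it into an algorithm for general networks.

\subsection{Transfer along a Single Route}

Number the agents of a simple path $0,\dots,h$, and let link $l$ join $l-1$ to
$l$. Fix a cap $Q\in(0,\infty]$ and \emph{margins} $d_l,u_l\ge0$ for each agent.
Both endpoints of link $l$ keep a counter $N_l$, initially zero, of the amount
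transferred from $l-1$ to $l$. Put $N_0=N_{h+1}=0$. At a successful slot $(l,k)$
with sending time $k'$, the \emph{window rule} sets
\begin{equation}\label{eq_rule}
N_l(k)=\min\big\{Q,\ N_{l-1}(k')+d_{l-1},\ N_{l+1}(k')+u_l\big\}.
\end{equation}
At other times $N_l(k)=N_l(k-1)$. Each endpoint can evaluate \eqref{eq_rule} from
its own past counters and the packet it receives.

\begin{lem}\label{lem_window}
Whichever slots \eqref{eq_rule} is applied at, the counters are non-decreasing,
lie in $[0,Q]$, and satisfy $-d_l\le N_l(k)-N_{l+1}(k)\le u_l$ for $0\le l\le h$.
\end{lem}

\begin{proof}
If all counters are non-decreasing up to time $k-1$, the right side of
\eqref{eq_rule} is non-negative and at least its value at any earlier slot of the
link. Monotonicity follows by induction. Hence the bounds
$N_l\le N_{l-1}+d_{l-1}$ and $N_l\le N_{l+1}+u_l$, for $1\le l\le h$, hold
initially and after each update, and they persist between updates. The two
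remaining inequalities follow from $N_1,N_h\ge0$.
\end{proof}

\subsection{The Complete Algorithm}

The parameters are $\theta\ge1$ and an integer $R\ge2$. Put
$\ell_e=\tau_e+\theta$. The agents flood their private data. Each agent that has
all the data computes the following \emph{plan}, using common tie-breaking rules.
If $\Gamma_\theta\in\{0,\infty\}$, the plan is to stay at $\mb x(0)$.

Otherwise, take a flow attaining $\Gamma_\theta$ and cancel its directed cycles.
Decompose it into at most $n^2$ simple routes $P$, each carrying an amount
$J_P>0$ from an agent with $v_i<0$ to one with $v_i>0$, so that
$\sum_{P\ni e}J_P=|J_e|$.

The transfer has $R$ stages. Stage $r$ leads from $\mb y^{r-1}$ to $\mb y^r$,
where $\mb y^r=\mb x(0)+r\mb v/R$. The room that agent $i$ does not need for its
own move in this stage is
\[
D_i^r=\min\{y_i^{r-1},y_i^r\}-m_i,\qquad U_i^r=M_i-\max\{y_i^{r-1},y_i^r\}.
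\]
Since $|v_i|\le c_i$, we have $D_i^r+U_i^r\ge(1-1/R)c_i$.

Each route has separate counters for each stage, with cap $Q_P=J_P/R$ and with
all margins of its two end agents equal to $Q_P$. If $P$ passes through $i$ by
links $e,e'$, its margins there are in the ratio $d:u=D_i^r:U_i^r$ and satisfy
\begin{equation}\label{eq_margin}
d+u=\rho_P(\ell_e+\ell_{e'}),\qquad \rho_P=(1-1/R)J_P/\Gamma_\theta .
\end{equation}

\begin{algorithm}[h]
\caption{All-time feasible DRA, at agent $i$.}\label{alg}
\For{$k=1,2,\dots$}{
Receive the packets of the successful slots\;
\ForEach{successful slot at $i$, and each stage that both endpoints had entered
by its sending time}{
Apply \eqref{eq_rule} to the counters of that stage on that link\;}
Set $x_i(k)$ to $x_i(0)$ plus all incoming counters minus all outgoing counters\;
On first knowing all private data, compute the plan and enter stage $1$\;
While the current stage is below $R$ and all its counters at $i$ are at their
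caps, enter the next stage\;
Send the known data, the current stage and the counters to the neighbours\;}
\end{algorithm}

\begin{lem}\label{lem_feas}
Algorithm~\ref{alg} is all-time feasible.
\end{lem}

\begin{proof}
The two copies of each counter agree, so the sum of the states is constant. An
agent that has entered no stage is at $x_i(0)$. Suppose that $i$ is in stage $r$.
Its earlier counters are at their caps, and its later counters are zero. The
stage-$r$ routes that start or end at $i$ contribute an amount between $0$ and
$v_i/R$. Without the stage-$r$ routes passing through $i$, its state would thus
lie between $y_i^{r-1}$ and $y_i^r$.

By \eqref{eq_gamma} and \eqref{eq_margin}, the values $d+u$ of the passing routes
sum to at most $(1-1/R)c_i\le D_i^r+U_i^r$. By the choice of ratio and
Lemma~\ref{lem_window}, their total contribution lies in $[-D_i^r,U_i^r]$.
Therefore $m_i\le x_i(k)\le M_i$.
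\end{proof}

\begin{rem}
Time-varying delays bounded by $\tau_e$ reduce to our model if time-stamped
packets are held until their delay reaches $\tau_e$.
\end{rem}

\section{Convergence Analysis}\label{sec_conv}

Section~\ref{sec_struct} describes all feasible algorithms, and
Section~\ref{sec_lower} bounds their speed. Section~\ref{sec_upper} shows that
Algorithm~\ref{alg} nearly attains this bound.

\subsection{Structure of All-Time Feasible Algorithms}\label{sec_struct}

\begin{theorem}[Bilateral Form]\label{thm_struct}
Fix an all-time feasible algorithm, the private data and a time $k$. Let
$\mb x[\omega]$ be the allocation at time $k$ under the pattern $\omega$. There
are functions $\phi_{ij}(s)=-\phi_{ji}(s)$ of the pattern, one for each slot with
$s\le k$, such that:
\begin{enumerate}
\item[(a)] For every $i$ and $\omega$,
\begin{equation}\label{eq_form}
x_i[\omega]=x_i(0)+\sum_{j\in\mc N_i}\ \sum_{\tau_{ij}<s\le k}
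\omega_{ij}(s)\,\phi_{ij}(s).
\end{equation}
\item[(b)] The value $\phi_{ij}(s)$ depends only on the slots of link $\{i,j\}$
before time $s$ and on the slots of the other links up to time $s-1-\tau_{ij}$.
\end{enumerate}
\end{theorem}

The functions may depend on $k$. Thus the theorem also covers algorithms that
agree on a transfer at one time and carry it out later.

\begin{proof}
Under the empty pattern, $x_i[\emptyset]-x_i(0)$ is a function of the private
data of $i$. These functions sum to zero for all data, so each is constant. The
constant is non-negative because $x_i(0)$ may equal $m_i$, and non-positive
because it may equal $M_i$. Hence $\mb x[\emptyset]=\mb x(0)$.

For a slot $\sigma=(e,s)$ outside a pattern $\nu$, put
$\Delta_\sigma(\nu)=\mb x[\nu\cup\{\sigma\}]-\mb x[\nu]$. Let $\sigma'=(e',r)$ be
another slot outside $\nu$, with $e'\ne e$. We claim that
\begin{equation}\label{eq_mixed}
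\Delta_\sigma(\nu\cup\{\sigma'\})=\Delta_\sigma(\nu)
\end{equation}
whenever all slots of $\nu\cup\{\sigma,\sigma'\}$ have sending times smaller than
$\min\{r,s\}$.

Indeed, the four patterns involved agree before time $\min\{r,s\}$. So a slot
carries the same packets in each of the four in which it succeeds. The presence
of $\sigma$ therefore affects only the views of the endpoints of $e$, and
likewise for $\sigma'$. The difference between the two sides of \eqref{eq_mixed}
is then supported on $e\cap e'$, which contains at most one agent. By feasibility
its entries sum to zero, so it vanishes.

Now let $\sigma=(e,s)$ with $e=\{i,j\}$. By the same comparison of views, the
zero-sum vector $\Delta_\sigma(\omega^{s-1})$ is supported on $e$. Define
$\phi_{ij}(s)$ and $\phi_{ji}(s)$ as its entries at $i$ and $j$. They are
opposite.

To prove (a), pass from $\omega^{s-1}$ to $\omega^s$ by adding the slots of time
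$s$ one at a time. They lie on different links, and all sending times are below
$s$. By \eqref{eq_mixed}, each added slot $\sigma$ contributes
$\Delta_\sigma(\omega^{s-1})$. Summing over $s$ gives \eqref{eq_form}.

To prove (b), delete from $\omega^{s-1}$ all slots $(e',r)$ with $e'\ne e$ and
$r\ge s-\tau_e$, latest first. When $(e',r)$ is deleted, the slots present on
links other than $e$ have times at most $r$, and so sending times below $r$. The
slots on $e$, including $\sigma$, have sending times at most $s-1-\tau_e<r$. By
\eqref{eq_mixed}, no deletion changes $\Delta_\sigma$.
\end{proof}

\subsection{Lower Bound under Link Failure and Time-Delays}\label{sec_lower}

An agent must remain in its box whichever of its pending transfers take place.
Each transfer therefore occupies part of the box during the delay of its link,
and also during the wait for a success.

\begin{theorem}[Lower Bound]\label{thm_lower}
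Every all-time feasible algorithm satisfies, on every instance,
\begin{equation}\label{eq_mean}
\Gamma_{\theta_-}\big(\E\mb x(k)-\mb x(0)\big)\le k\qquad\text{for all }k.
\end{equation}
If $\Gamma_{\theta_-}=\infty$, it never reaches $\mb x^*$. Otherwise, for
$0<\varepsilon\le1$,
\begin{align}
\Pb\big(\mb x(k)=\mb x^*\big)&\le
4^n\exp\big(-\varepsilon q\,[\Gamma_{\theta_-}-(1+\varepsilon)k]\big),
\label{eq_tail}\\
(1+\varepsilon)\,\E T&\ge\Gamma_{\theta_-}-2n\theta_-/\varepsilon .
\label{eq_lower}
\end{align}
\end{theorem}

\begin{proof}
Fix $k$ and apply Theorem~\ref{thm_struct}. Set $\phi_{ij}(s)=0$ unless
$\tau_{ij}<s\le k$. For $0\le t<k$, define
\[
Y_{ij}(t)=\sum_{s=t+1}^{t+\tau_{ij}}\omega_{ij}(s)\phi_{ij}(s)
+\phi_{ij}(t+\tau_{ij}+1).
\]
For $B\subseteq\mc N_i$, extend $\omega^t$ to a pattern $\nu_B$ as follows. Each
link $\{i,j\}$ with $j\in B$ follows $\omega$ until time $t+\tau_{ij}$ and
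succeeds at time $t+\tau_{ij}+1$. All other slots after $t$ fail. By part (b),
the transfers in the added slots are the same under $\nu_B$ as under $\omega$.
By part (a),
\[
x_i[\nu_B]=x_i[\omega^t]+\sum_{j\in B}Y_{ij}(t).
\]
All these values lie in $[m_i,M_i]$. Comparing $B=\{j:Y_{ij}(t)>0\}$ with its
complement gives the first of the inequalities
\begin{equation}\label{eq_room}
\sum_{j\in\mc N_i}|Y_{ij}(t)|\le c_i,\qquad
\sum_{j\in\mc N_i}|\phi_{ij}(s)|\le c_i .
\end{equation}
The second follows in the same way, by adding only slots of time $s$ to
$\omega^{s-1}$.

The totals $J_{ij}=\sum_s\omega_{ij}(s)\phi_{ij}(s)$ form a flow for
$\mb x(k)-\mb x(0)$. By \eqref{eq_room}, it vanishes at agents of zero width.
This proves the claim for $\Gamma_{\theta_-}=\infty$.

As $t$ runs from $0$ to $k-1$, each slot up to time $k$ occurs $\tau_{ij}$ times
in the sum defining $Y_{ij}(t)$, and once as its last term. Summing
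\eqref{eq_room} over $t$ gives
\begin{equation}\label{eq_little}
\sum_{j\in\mc N_i}\Big|\tau_{ij}J_{ij}+\sum_s\phi_{ij}(s)\Big|\le kc_i .
\end{equation}
Since $\phi_{ij}(s)$ is determined by $\omega^{s-1}$, we have
$\E\sum_s\phi_{ij}(s)=\theta_-\E J_{ij}$. Jensen's inequality now gives
\eqref{eq_mean}.

For \eqref{eq_tail} we may assume $\Gamma_{\theta_-}>0$. For an agent with
$c_i>0$ and signs $\eta\in\{\pm1\}^{\mc N_i}$, put
\[
Z_{i,\eta}=\frac1{c_i}\sum_s\sum_{j\in\mc N_i}
\eta_j\Big(\frac{\omega_{ij}(s)}q-1\Big)\phi_{ij}(s).
\]
If $\mb x(k)=\mb x^*$, some such agent has
$\sum_j(\tau_{ij}+\theta_-)|J_{ij}|\ge\Gamma_{\theta_-}c_i$. By
\eqref{eq_little}, some $Z_{i,\eta}$ is then at least $\Gamma_{\theta_-}-k$.

A Bernoulli variable $\chi$ of mean $q$ satisfies
$\E e^{z(\chi-q)}\le e^{q(e^z-1-z)}\le e^{qz^2}$ for $|z|\le1$. Also
$\sum_j\phi_{ij}(s)^2\le c_i^2$ by \eqref{eq_room}. Conditioning successively on
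the past gives $\E e^{\varepsilon qZ_{i,\eta}}\le e^{\varepsilon^2qk}$. Markov's
inequality and a union bound over at most $n2^{n-1}\le4^n$ pairs $(i,\eta)$ prove
\eqref{eq_tail}.

Finally, $T\le k$ implies $\mb x(k)=\mb x^*$. So
$W=\Gamma_{\theta_-}-(1+\varepsilon)T$ satisfies
$\Pb(W\ge w)\le4^ne^{-\varepsilon qw}$. Integration gives
$\E W\le(1+n\ln4)/(\varepsilon q)\le2n\theta_-/\varepsilon$.
\end{proof}

\begin{rem}
An agent of zero width, such as a router or a fixed load, can pass on all the
information but none of the resource. Connectivity of the communication network
is therefore not sufficient for solving \eqref{eq_dra} with all-time feasibility.
\end{rem}

\subsection{Settling Time of the Proposed Algorithm}\label{sec_upper}

\begin{theorem}[Upper Bound]\label{thm_upper}
Let $0<\varepsilon\le1$ and $R=1+\lceil3/\varepsilon\rceil$. Take
$\theta=\theta_+$ if all delays are equal, and $\theta=3\theta_-$ otherwise.
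Then, for an absolute constant $C$, Algorithm~\ref{alg} satisfies
\[
\E T\le(1+\varepsilon)\Gamma_\theta
+C\varepsilon^{-2}n(\overline\tau+\theta_-).
\]
\end{theorem}

\begin{proof}
Assume $0<\Gamma_\theta<\infty$, and put $\overline\ell=\overline\tau+\theta$.
Let $S_0$ be the first time at which all agents know all the data. Let $S_r$ be
the first time, not before $S_{r-1}$, at which all stage-$r$ counters are at
their caps. These are stopping times, and $T\le S_R$. Passing the data twice
around a closed tour of a spanning tree takes fewer than $4n$ link crossings, so
$\E S_0\le4n\overline\ell$.

\emph{Reduction to walks.} Fix a stage $r$, put $S=S_{r-1}$, and fix a route with
links $1,\dots,h$. All agents have entered stage $r$ by time $S$. Measure amounts
in units of $\rho_P$. Then $Q=\Gamma_\theta/(R-1)$, and
$d_l+u_l=\ell_l+\ell_{l+1}$ for $0<l<h$.

Let $T_l(y)$ be the first time, not before $S$, at which $N_l\ge y$. It equals
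$S$ if $y\le0$. For $0<y\le Q$, rule \eqref{eq_rule} gives
\begin{equation}\label{eq_rec}
T_l(y)\le\nx_l\big(\max\{T_{l-1}(y-d_{l-1}),\,T_{l+1}(y-u_l)\}\big).
\end{equation}
The terms with index $0$ or $h+1$ equal $S$, because $d_0=u_h=Q$.

A \emph{walk} is a sequence $\gamma=(l_1,\dots,l_\mu)$ in $\{1,\dots,h\}$ with
steps $\pm1$. Put
\[
\ell(\gamma)=\sum_{j=1}^\mu\ell_{l_j},\qquad
t(\gamma)=\nx_{l_\mu}\circ\dots\circ\nx_{l_1}(S)-S .
\]
Charge $d_l$ for a step $l\to l+1$, and $u_l$ for a step $l+1\to l$. For each $l$
these two steps alternate, so $n_l$ of them are charged at least
$\frac12(n_l-1)(\ell_l+\ell_{l+1})$. Summing over $l$, the total charge of
$\gamma$ is at least $\ell(\gamma)-h\overline\ell$.

Iterating \eqref{eq_rec} bounds $T_l(Q)-S$ by the largest $t(\gamma)$ over walks
of charge less than $Q$. The iteration ends because these walks have bounded
length. Hence
\begin{equation}\label{eq_walk}
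S_r-S_{r-1}\le\max_{\gamma:\ \ell(\gamma)\le L}t(\gamma),\qquad
L=\frac{\Gamma_\theta}{R-1}+n\overline\ell ,
\end{equation}
where the maximum covers all routes. We estimate it using
$\E\max_aX_a\le\lambda^{-1}\ln\sum_a\E e^{\lambda X_a}$.

\emph{Heterogeneous delays.} By Lemma~\ref{lem_cells},
$t(\gamma)-\ell(\gamma)$ is a sum of $\mu$ independent copies of $\xi-\theta$,
with $\xi\sim\Geo(p)$. For $\lambda=2q/3$ and $\theta=3/q$, inequality
\eqref{eq_mgf} gives $\E e^{\lambda(\xi-\theta)}\le3e^{-2}$. There are at most
$n^32^{\mu-1}$ walks with $\mu$ terms, and
$\sum_{\mu\ge1}2^{\mu-1}(3e^{-2})^\mu<3$. Thus
\[
\E(S_r-S_{r-1})\le L+\tfrac12\theta\ln(3n^3).
\]

\emph{Equal delays.} Put $\mu=\lfloor L/(\tau+\theta)\rfloor$. On a route with
$h\ge2$, every walk in \eqref{eq_walk} extends to one with exactly $\mu$ terms,
which only increases $t(\gamma)$. Fix the route and $l_1$. Take as cells the
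pairs $(l,j)$, $j\le\mu$, that a walk from $l_1$ can visit at its $j$th term.
Label $(l,j)$ by link $l$, and draw the arcs $(l,j)\to(l\pm1,j+1)$.
Lemma~\ref{lem_cells} applies, since a directed path joins $(l,j)$ to $(l,j+2)$.

The walks with a given last term form a subset of the up-right paths of an
$\alpha\times\beta$ rectangle with $\alpha+\beta=\mu+1$. Their largest
$t(\gamma)$ is thus stochastically at most $\mu\tau+G(\alpha,\beta)$. The same
bound holds for the only walk on a route with $h=1$. There are at most $n^4$
choices of route, first term and last term. Lemma~\ref{lem_burke} with
$\lambda=1/(2R\theta)$, together with $-\ln(1-1/R)\le1/(R-1)$, gives
\begin{align*}
\E(S_r-S_{r-1})&\le\mu\tau+\frac R{R-1}(\mu+1)\theta+8R\theta\ln n\\
&\le\frac R{R-1}L+2\theta+8R\theta\ln n .
\end{align*}

In both cases, summing over the stages gives
$\E T\le(\frac R{R-1})^2\Gamma_\theta+\mc O(R^2n\overline\ell)$. The claim follows
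from $(1+\varepsilon/3)^2\le1+\varepsilon$ and $\theta\le3\theta_-$.
\end{proof}

Let $T_{\rm opt}$ be the infimum of $\E T$ on a given instance over all all-time
feasible algorithms, including those designed for that instance. Combining
Lemmas~\ref{lem_cut} and~\ref{lem_feas} with Theorems~\ref{thm_lower}
and~\ref{thm_upper}, and using $\Gamma_{3\theta_-}\le3\Gamma_{\theta_-}$, we obtain
our main result.

\begin{cor}[Optimal Settling Time]\label{cor_main}
$T_{\rm opt}$ is finite if and only if $\Gamma_{\theta_-}$ is finite. As
$\Gamma_{\theta_-}/(n(\overline\tau+\theta_-))\to\infty$,
\[
1-o(1)\le T_{\rm opt}/\Gamma_{\theta_-}\le3+o(1).
\]
If all delays equal $\tau$, then, as $\Phi/n\to\infty$,
\begin{equation}\label{eq_main}
(1-o(1))\Big(\tau+\frac1{1-p}\Big)\le\frac{T_{\rm opt}}\Phi
\le(1+o(1))\Big(\tau+\frac1{1-\sqrt p}\Big).
\end{equation}
The error terms are uniform in the network, the instance, the delays and $p$.
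\end{cor}

In this regime $T_{\rm opt}$ is within a factor of two of
$(\tau+\frac1{1-p})\Phi$ on both sides of the bond-percolation threshold. The
delay is added to the mean waiting time, and the costs matter only through
$\mb x^*$.

\section{Exactly Solvable Examples}\label{sec_ex}

We now solve a family of instances with no error term, and use it to show that
\eqref{eq_main} is sharp.

\subsection{A Line of Agents in Merit Order}

Let $\mc G$ be the path $0,\dots,h$. The costs are in \emph{merit order} if
$f_{l-1}'(y)>f_l'(z)$ for every $l$ and all $y,z$ in the respective boxes. The
\emph{greedy algorithm} applies \eqref{eq_rule} at every successful slot, with
\[
Q=\infty,\qquad d_l=x_l(0)-m_l,\qquad u_l=M_l-x_l(0).
\]
Denote its counters by $\widehat N_l$ and its states by
$\widehat x_l=x_l(0)+\widehat N_l-\widehat N_{l+1}$. It needs no flooding, and it
is all-time feasible by Lemma~\ref{lem_window}.

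\begin{theorem}\label{thm_line}
On a line in merit order with arbitrary delays, every all-time feasible algorithm
satisfies $F(\mb x(k))\ge F(\widehat{\mb x}(k))$ for every pattern and every $k$.
In particular, the greedy algorithm has the smallest settling time under every
pattern.
\end{theorem}

\begin{proof}
Fix $k$ and $\omega$. With the functions of Theorem~\ref{thm_struct}, put
$N_l(s)=\sum_{r\le s}\omega_l(r)\phi_{l,l-1}(r)$ and $N_0=N_{h+1}=0$. Suppose that
$(l,s)\in\omega$ has $s\le k$ and sending time $s'$. Let $\nu$ consist of
$\omega^{s'}$ and the slots of $\omega^s$ on link $l$. By parts (a) and (b),
\begin{align*}
x_{l-1}[\nu]&=x_{l-1}(0)+N_{l-1}(s')-N_l(s)\ge m_{l-1},\\
x_l[\nu]&=x_l(0)+N_l(s)-N_{l+1}(s')\le M_l .
\end{align*}
So $N$ satisfies \eqref{eq_rule} with ``$\le$'' in place of equality. Induction on
$s$ gives $N_l(s)\le\widehat N_l(s)$.

The segment from $\mb x(k)$ to $\widehat{\mb x}(k)$ lies in the boxes. The
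derivative of $F$ along it is
$\sum_l(\widehat N_l(k)-N_l(k))(f_l'-f_{l-1}')\le0$. The last claim follows from
uniqueness of $\mb x^*$.
\end{proof}

\subsection{Sharpness of the Constants}

\begin{cor}\label{cor_sharp}
Consider a line in merit order with all delays equal to $\tau$.
\begin{enumerate}
\item[(a)] Let all boxes be $[0,1]$, with the first $\alpha$ agents initially at
$1$ and the other $\beta$ at $0$, where $\alpha,\beta\ge1$. The optimal settling
time has the law of $(n-1)\tau+G(\alpha,\beta)$.
\item[(b)] Let the two end agents have boxes $[0,K]$, with $K$ a positive integer,
and the others $[0,1]$. Let $\mb x(0)=(K,0,\dots,0)$. If $h=2$, then
$T_{\rm opt}=(\tau+\theta_-)\Phi$. If $h=2\alpha-1\ge3$ and $\alpha$ divides $K$,
then
\[
\frac{T_{\rm opt}}\Phi\ge\frac{(2\alpha-1)\tau+\E G(\alpha,\alpha)}{2\alpha}.
\]
\end{enumerate}
Consequently, for every $p$ and $\tau$, neither constant in \eqref{eq_main} can be
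improved.
\end{cor}

\begin{proof}
By Theorem~\ref{thm_line}, it suffices to study the greedy algorithm. Its counters
are integers, so it moves whole units, which we number from the front. By
\eqref{eq_rule}, a unit crosses link $l$ at the first successful slot by whose
sending time it had reached $l-1$ and there was room for it at $l$.

In (a), let cell $(i,j)$ be the $j$th move of unit $i$. It uses link
$\alpha-i+j$, and its predecessors are $(i-1,j)$ and $(i,j-1)$.
Lemma~\ref{lem_cells} gives the claim, as each path from $(1,1)$ to
$(\alpha,\beta)$ has $n-1$ cells.

In (b), $\mb x^*=(0,\dots,0,K)$, so every link carries $K$ and $\Phi=2K$. Let cell
$(y,l)$ be the crossing of link $l$ by unit $y$. Its predecessors are $(y,l-1)$
and $(y-1,l+1)$, where these exist, and Lemma~\ref{lem_cells} applies. For $h=2$
the $2K$ cells form one chain, so $T_{\rm opt}=2K(\tau+\theta_-)$.

For $h=2\alpha-1$, consider the sets
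\[
\{(y+i,\ \alpha-i+j):\ 0\le i,j<\alpha\},\qquad y=1,\alpha+1,\dots,K-\alpha+1 .
\]
They are $K/\alpha$ disjoint copies of the $\alpha\times\alpha$ grid, and the last
cell of each precedes the first cell of the next. Adding their expected passage
times gives the stated bound. By \eqref{eq_shape}, it tends to $\tau+\theta_+$ as
$\alpha\to\infty$. In both cases $K$ can be chosen to make $\Phi/n$ arbitrarily
large.
\end{proof}

For $\alpha=\beta$, part (a) and \cite{johansson} show that the best achievable
settling time is $n(\tau+\theta_+)$, with Tracy--Widom fluctuations of order
$n^{1/3}$.

\subsection{An Economic Dispatch Example}

Consider two generators with range $20$--$110$~MW that communicate through a
third unit with a range of $1$~MW. Suppose that the costs are in merit order. The
expensive generator starts at $110$~MW, and the other two units start at their
lower limits. Then $\Phi=180$. For $p=0.85$ and $\tau=2$,
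Corollary~\ref{cor_sharp}(b) gives
\[
T_{\rm opt}=180\,(2+1/0.15)=1560 .
\]
A message crosses the same network in fewer than $18$ iterations on average.
Almost all of the settling time is thus the price of guaranteed feasibility.

\section{Conclusions}\label{sec_con}

Under link failure, an exact resource-demand balance forces every algorithm to
act by bilateral transfers. Hard box constraints then limit the rate at which
resource can pass through each agent. We have expressed the resulting optimal
time through a vertex-capacitated flow problem, with sharp constants for equal
delays and an exact solution on lines in merit order.

Three questions remain. Our general bounds on $\E T$ have additive terms of order
$n(\overline\tau+\theta_-)$, so they do not determine the optimal time when
$\Gamma_{\theta_-}$ is of that order or smaller. We do not claim that the factor
$3$ for heterogeneous delays is sharp. Finally, Algorithm~\ref{alg} shares the
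cost functions among all agents, and it would be useful to attain the same time
by exchanging only gradients.

\end{document}
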